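# Random α–Points in Preemptive Single Machine Scheduling: A Proof by Pairs of Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulz and Skutella showed that preemptive list scheduling in order of α–points, with α drawn from a suitable distribution, is 4/3–competitive for minimizing the total weighted completion time on a single machine with release dates. We give a short, self-contained proof that compares the algorithm with an optimal schedule one pair of jobs at a time. It needs neither a linear programming relaxation nor a conversion of schedules. Together with two examples, the same argument determines the exact competitive ratio of this algorithm for every distribution of α on (0,1]. In particular, no distribution achieves a ratio below 4/3.

KEY WORDS: scheduling theory; on-line algorithm; randomized algorithm; competitive analysis; α–points

## 1 Introduction

We consider the on-line version of $1|\,r_j,pmtn\,|\sum w_jC_j$. Each job $j\in\{1,\dots,n\}$ has a release date $r_j\ge0$, a processing time $p_j>0$, and a weight $w_j\ge0$, and is unknown to the scheduler before time $r_j$. The machine works on at most one job at a time and may interrupt and resume it. The value of a schedule $S$ with completion times $C_j^S$ is $Z(S)=\sum_jw_jC_j^S$, and $Z^*$ denotes the off-line optimum. The *competitive ratio* of a randomized algorithm is the supremum, over all instances with $Z^*>0$, of its expected value divided by $Z^*$.

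Our main result is a simpler proof of the theorem of Schulz and Skutella [11] that list scheduling in order of suitably randomized α–points is 4/3–competitive. For $0<\alpha\le1$, the *α–point* $C_j^P(\alpha)$ is the earliest time by which a schedule $P$ has spent $\alpha p_j$ time units on job $j$. The algorithm and the distribution of α are exactly those of [11].

The original proof bounds $Z^*$ by a time-indexed relaxation of Dyer and Wolsey [3], whose optimal solution is known from a theorem of Goemans [4]. It writes the value of that solution as an integral of α–points. It then bounds the algorithm by an auxiliary schedule, obtained by repeatedly postponing, removing, and reinserting pieces of jobs.

None of these steps is needed here. Of any two jobs, one has to wait for the other, and we bound the cost of this wait from below for an arbitrary schedule and from above for the algorithm. Both bounds are finite sums over the same pairs, and both follow from one folklore property of list schedules. Comparing them term by term comes down to $(2x-1)^2\ge0$. The comparison is also sharp enough to give the exact competitive ratio for every distribution of α.

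Several ingredients come from earlier work. The notion of α–points goes back to [10], and the random choice of α to [2, 4]. Splitting the objective into pairwise delays is standard in nonclairvoyant scheduling [9], and accounting for cost at the arrival of a job is familiar from dual fitting [1]. The value of our lower bound is not new: it equals that of the Dyer–Wolsey relaxation, and its pairwise form appears in work of Jäger [7, Lemma 5 and proof of Lemma 6]. Our point is that this form can be verified directly and matched with a bound on the algorithm. From [11] we keep the idea of paying for the delay caused by a partly processed job with the time already spent on it.

The algorithm was first analyzed by Goemans, Wein and Williamson [6], who obtained the ratio 1.466 with another distribution; see [13] for a survey of α–point scheduling. Later, Sitters [12] gave a deterministic 1.57–competitive algorithm. A preprint of Jamalabadi and Schwiegelshohn [8] reports the ratio 1.2259 for the weighted shortest remaining processing time rule, using a sequence of instance reductions and numerical optimization. These last two results concern different algorithms.

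Section 2 describes the algorithm and states the theorem. The proof is completed in Sections 3.1–3.3 and uses no outside result. Section 3.4 contains the extensions, and Section 4 some remarks.

## 2 Preemptive List Scheduling

A job is *available* if it is released and unfinished. Given a list of the jobs, the *preemptive list schedule* always processes the first available job of the list.

Throughout, jobs are numbered in order of arrival, so that $r_1\le\dots\le r_n$. We write $q_{kj}^S$ for the remaining processing time of job $k$ at time $r_j$ in schedule $S$. The following lemma is folklore.

**Lemma 2.1.** *Let $L$ be a preemptive list schedule, and let the numbers $c_k\ge0$ be nonincreasing along its list. Then, for every feasible schedule $S$ and every job $j$,*
$$\sum_{k:\,k<j}c_k\,q_{kj}^L\;\le\;\sum_{k:\,k<j}c_k\,q_{kj}^S\ .$$

*Proof.* The vector $c$ is a nonnegative combination of indicator vectors of initial segments of the list, so we may assume that it is the indicator vector of one such segment $K$. No job $k\ge j$ is processed before time $r_j$. It therefore suffices to show that, by time $r_j$, schedule $L$ has spent at least as much time on $K$ as $S$ has.

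Choose $s\in[0,r_j]$ minimal such that $L$ works on $K$ throughout $(s,r_j]$. By time $s$, schedule $L$ has finished every job of $K$ released before $s$, since otherwise it would also work on $K$ just before $s$. Hence $S$ cannot spend more time on $K$ than $L$, either in $[0,s]$ or in $(s,r_j]$. □

The *ratio list* orders the jobs by nonincreasing $w_j/p_j$, with ties broken in any fixed way. We write $k\lhd j$ if $k$ comes before $j$ in this list. The algorithm of [6, 11] is the following.

**Algorithm 1**

1. Choose $\alpha\in(0,1]$ at random.
2. Let $P$ be the preemptive list schedule for the ratio list.
3. Output the preemptive list schedule $A$ for the list of jobs in order of increasing $C_j^P(\alpha)$.

We write $k\prec j$ if $k$ comes before $j$ in the list of Step 3. For $k<j$, let
$$x_{kj}\;=\;1-q_{kj}^P/p_k$$
be the fraction of $k$ that $P$ has processed when $j$ arrives. This number does not depend on α.

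**Lemma 2.2.** *For $k<j$, we have $k\prec j$ if and only if $k\lhd j$ or $\alpha\le x_{kj}$.*

*Proof.* If $k\lhd j$, then $P$ finishes $k$ before it starts $j$. If $\alpha\le x_{kj}$, then $C_k^P(\alpha)\le r_j<C_j^P(\alpha)$. If neither holds, then $k$ has not reached its α–point at time $r_j$, and $P$ does no further work on $k$ until $j$ is finished. □

Thus the order of two jobs is known as soon as both have arrived, and Algorithm 1 works on-line.

**Theorem 2.3** (Schulz and Skutella [11]). *If α has the density*
$$f(\alpha)=\begin{cases}\frac13(1-\alpha)^{-2}&\text{for }0\le\alpha\le\frac12,\\[2pt] \frac43&\text{for }\frac12<\alpha\le1,\end{cases}$$
*then Algorithm 1 satisfies $\mathrm E[Z(A)]\le\frac43\,Z^*$ on every instance.*

## 3 Analysis of the Algorithm

We first bound $Z^*$ from below, then bound $Z(A)$ from above, and finally compare the two bounds. Let
$$Z_0=\sum_jw_j(r_j+p_j)\qquad\text{and}\qquad m_{kj}=\min\{w_jp_k,\;w_kp_j\}\ .$$
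The symbol $\sum_{k<j}$ denotes a sum over all pairs of jobs, whereas $j$ is fixed in $\sum_{k:\,k<j}$.

### 3.1 A Lower Bound on the Optimum

**Lemma 3.1.** *Every feasible schedule $S$ satisfies*
$$Z(S)\;\ge\;LB:=Z_0+\sum_{k<j}(1-x_{kj})\,m_{kj}\ .$$

*Proof.* Whenever a job $i$ is available while another job $i'$ is being processed, charge the pair $\{i,i'\}$ at rate $w_i$. Job $i$ waits for $C_i^S-r_i-p_i$ time units in total, so the charges add up to at most $Z(S)-Z_0$.

Fix $j$ and set $c_k=m_{kj}/p_k=\min\{w_j,\ p_jw_k/p_k\}$. These numbers are nonincreasing along the ratio list. Consider a job $k<j$.

- If $k$ finishes before $j$, then $j$ waits for all that is left of $k$ at time $r_j$. The pair is charged at least $w_jq_{kj}^S\ge c_kq_{kj}^S$.
- If $j$ finishes before $k$, then $k$ waits for all of $j$. The pair is charged at least $w_kp_j\ge c_kp_k\ge c_kq_{kj}^S$.

By Lemma 2.1 with $L=P$, the charges of these pairs add up to at least
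$$\sum_{k:\,k<j}c_k\,q_{kj}^P\;=\;\sum_{k:\,k<j}(1-x_{kj})\,m_{kj}\ .$$
Summing over $j$ proves the claim. □

### 3.2 An Upper Bound for Fixed α

**Lemma 3.2.** *For every $\alpha\in(0,1]$,*
$$Z(A)\;\le\;Z_0+\sum_{k<j}D_{kj}\,,\qquad\text{where}\quad D_{kj}=\begin{cases}(1-x_{kj})\,w_jp_k&\text{if }k\prec j,\\ w_kp_j&\text{if }j\prec k.\end{cases}$$

*Proof.* While $j$ is available, $A$ processes either $j$ or a job $k\prec j$, and it spends at most $q_{kj}^A\le p_k$ of this time on $k$. Lemma 2.1, with $L=A$, $S=P$, and $c$ the indicator vector of $\{k:k\prec j\}$, allows us to replace $q^A_{kj}$ by $q^P_{kj}=(1-x_{kj})p_k$ in the sum over the earlier jobs. Hence
$$C_j^A\;\le\;r_j+p_j+\sum_{k:\,k<j,\ k\prec j}(1-x_{kj})\,p_k+\sum_{k:\,k>j,\ k\prec j}p_k\ .\tag{1}$$
Multiply by $w_j$ and sum over $j$. Each pair $k<j$ contributes exactly one term, namely $D_{kj}$. □

### 3.3 Comparing the Two Bounds

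The distribution function $F(x)=\Pr[\alpha\le x]$ in Theorem 2.3 equals $\frac{x}{3(1-x)}$ on $[0,\frac12]$ and $\frac{4x-1}{3}$ on $[\frac12,1]$. For $0\le x<1$, the first expression exceeds the second by $\frac{(2x-1)^2}{3(1-x)}\ge0$, so $F(x)$ lies between the two. Together with $F(1)=1$, this gives
$$(1-x)\,F(x)\le\tfrac13\,x\qquad\text{and}\qquad1-F(x)\le\tfrac43\,(1-x)\qquad\text{for all }x\in[0,1].\tag{2}$$

*Proof of Theorem 2.3.* Fix a pair $k<j$ and write $x=x_{kj}$. We claim that
$$\mathrm E[D_{kj}]\;\le\;\tfrac13\,x\,w_jp_k+\tfrac43\,(1-x)\,m_{kj}\ .\tag{3}$$
If $k\lhd j$, then $m_{kj}=w_jp_k$, and Lemma 2.2 gives $D_{kj}=(1-x)\,m_{kj}$ for every α. Otherwise $m_{kj}=w_kp_j$, and Lemma 2.2 gives
$$\mathrm E[D_{kj}]\;=\;F(x)\,(1-x)\,w_jp_k+\bigl(1-F(x)\bigr)\,m_{kj}\ ,\tag{4}$$
so that (3) follows from (2).

By time $r_j$, schedule $P$ has done at most $r_j$ units of work, that is, $\sum_{k:\,k<j}x_{kj}p_k\le r_j$. Summing (3) over all pairs and applying Lemmas 3.2 and 3.1, we obtain
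$$\mathrm E[Z(A)]\;\le\;Z_0+\tfrac13\sum_jw_jr_j+\tfrac43\,(LB-Z_0)\;\le\;\tfrac43\,LB\;\le\;\tfrac43\,Z^*\ .\qquad\square$$

### 3.4 Further Results

The analysis in [11] also yields a bound for each single job and a bound on the quality of the relaxation. Neither is lost in our proof. Counting the work that $P$ does between $r_j$ and the β–point of $j$ gives
$$C_j^P(\beta)=r_j+\beta p_j+\sum_{k:\,k<j,\ k\lhd j}(1-x_{kj})\,p_k+\sum_{k:\,k>j,\ k\lhd j,\ x_{jk}<\beta}p_k\ .$$
The *mean busy time* $M_j=\int_0^1C_j^P(\beta)\,d\beta$ therefore satisfies
$$M_j+\frac{p_j}2=r_j+p_j+\sum_{k:\,k<j,\ k\lhd j}(1-x_{kj})\,p_k+\sum_{k:\,k>j,\ k\lhd j}(1-x_{jk})\,p_k\ .\tag{5}$$
Take expectations in (1), using Lemma 2.2 and (2). The first sum in (1) contributes at most $r_j/3$ plus the first sum in (5). The second contributes at most $4/3$ times the second sum in (5). Hence $\mathrm E[C_j^A]\le\frac43(M_j+p_j/2)$, which is the job-by-job bound of [11].

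Equation (5) also shows that $LB=\sum_jw_j(M_j+p_j/2)$. For integral release dates and processing times, Goemans [4] proved that this sum is the optimum value of the Dyer–Wolsey relaxation; see also [5]. So $Z^*$ is at most $4/3$ times that value.

Schulz and Skutella showed that their density is optimal for their method of analysis. The pairwise bounds show that it is optimal for the algorithm itself.

**Theorem 3.3.** *Let α be drawn from an arbitrary distribution on $(0,1]$ that does not depend on the instance, and let $F(x)=\Pr[\alpha\le x]$. Then the competitive ratio of Algorithm 1 is exactly $1+\gamma$ (possibly infinite), where*
$$\gamma=\sup_{0<x<1}\ \max\Bigl\{\frac{(1-x)\,F(x)}{x},\ \ x\,\bigl(1-F(x)\bigr)\Bigr\}\ .$$

*Proof.* For the upper bound, assume $\gamma<\infty$. It suffices to prove (3) with $\gamma$ and $1+\gamma$ in place of $\frac13$ and $\frac43$, since the summation over pairs is unchanged. The case $k\lhd j$ is as before. If $j\lhd k$, the new right-hand side of (3) exceeds (4) by
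$$(w_jp_k-m_{kj})\,\bigl[\gamma x-(1-x)F(x)\bigr]+m_{kj}\,\bigl[\gamma-x\,(1-F(x))\bigr]\ .$$
All four factors are nonnegative for $x\in[0,1]$; at the endpoints we use $F(0)=0$ and $F(1)=1$.

For the lower bound, we may restrict the supremum to rational $x$, because $F$ is right-continuous. Fix such an $x$, and let $N$ be a positive integer for which $xN$ is integral.

The first instance has two jobs, with $(r_1,p_1,w_1)=(0,N,0)$ and $(r_2,p_2,w_2)=(xN,1,1)$. Its optimum is $xN+1$. With probability $F(x)$, the algorithm makes job 2 wait for $(1-x)N$ time units. As $N\to\infty$, the ratio tends to $1+(1-x)F(x)/x$.

The second instance has $n$ jobs, with $r_j=(j-1)xN$, $p_j=N$, and $w_j=1+j/n^2$. In $P$, each job $j>1$ preempts job $j-1$, and $x_{kj}=x$ for all $k<j$. By Lemma 2.2 there are two cases.

- If $\alpha\le x$, the list in Step 3 is $1,\dots,n$. Then $C_j^A=jN$, and $Z(A)\sim Nn^2/2$ as $n\to\infty$.
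- If $\alpha>x$, the list is $n,\dots,1$. Then $C_j^A=nN-(j-1)(1-x)N$, and $Z(A)\sim(1+x)\,Nn^2/2$.

Since $Z^*$ is at most the value of the first schedule, the competitive ratio is at least $F(x)+(1-F(x))(1+x)=1+x\,(1-F(x))$. □

**Corollary 3.4.** *The competitive ratio of Algorithm 1 is at least $4/3$ for every distribution as in Theorem 3.3. For the density $f$ it is exactly $4/3$.*

*Proof.* Taking $x=\frac12$ gives $\gamma\ge\max\bigl\{F(\frac12),\ \frac12(1-F(\frac12))\bigr\}\ge\frac13$. Theorem 2.3 provides the matching upper bound. □

## 4 Concluding Remarks

The proof of Theorem 2.3 uses the distribution only through (2). It therefore applies unchanged to the density $\frac13(1-\alpha)^{-2}$ on $[0,\frac34]$, for which [11] states the ratio $4/3$ without giving the proof.

Theorem 3.3 also covers deterministic choices. For fixed α, the competitive ratio is exactly $\max\{1/\alpha,\ 1+\alpha\}$. At $\alpha=1$, where $A=P$, this is the tight bound of 2 for the ratio list established in [11]. The best fixed value is $\alpha=(\sqrt5-1)/2$, with ratio $(\sqrt5+1)/2$.

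The instances in Theorem 3.3 separate the algorithm from the optimum, but they do not separate the optimum from $LB$. The worst-case value of $Z^*/LB$ lies between $8/7$ and $4/3$ by [11], and our argument does not narrow this range. By Corollary 3.4, a better upper bound cannot be obtained merely by running Algorithm 1 with another fixed distribution.
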